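# Strassen-Like Communication Costs for Sparse Matrix Multiplication with a Known Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical parallel algorithms compute a sparse matrix product with $N$ input and output entries on $P$ processors by moving about $N/P^{2/3}$ words per processor. Fast algorithms do better on dense matrices, but the linear combinations they form destroy sparsity. We remove this obstacle when the entries lie in a field, the sparsity pattern is known in advance, local memory is unrestricted, and redundant arithmetic is allowed.

If no row or column has more than $\sqrt N$ entries, then $\tilde O(N/P^{8/9-\varepsilon})$ words suffice for $P\le N^{9/16}$. This matches the best exponent known for dense matrices. In fact, for $P$ up to a small power of $N$, such sparse products and dense products have the same optimal exponent, whatever its value. For arbitrary patterns we obtain $\tilde O(N/P^{13/18-\varepsilon})$ when $P\le N^{6/13}$.

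We also prove a nearly tight memory-independent lower bound for classical algorithms on random patterns. For $n$ processors and $n\times n$ matrices with $d$ input or requested output entries per row and column, it shows that the worst-case classical cost is $\min\{d^{3/2},dn^{1/3}\}$ up to a logarithmic factor. Our algorithm is polynomially cheaper when $d=n^\gamma$ with $\gamma>8/21$.

## 1 Introduction

Ballard, Demmel, Holtz, Lipshitz, and Schwartz [4] showed that communication limits the strong scaling of dense matrix multiplication, however much memory is available. Some processor must move $\Omega(n^2/P^{2/3})$ words in the classical algorithm, and $\Omega(n^2/P^{2/\log_2 7})$ words in Strassen's. For a classical sparse product with $G$ scalar multiplications and $N$ input and output entries, their argument gives $\Omega((G/P)^{2/3})-O(N/P)$. They expected that bounds of this type could be improved for several computations. This raises two questions about sparse matrices: what is the true classical limit, and can fast matrix multiplication go below it?

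For dense matrices, an algorithm with exponent $\omega_0$ yields bandwidth cost $O(n^2/P^{2/\omega_0})$ [3, 8, 17]. The recent bound $\omega\le9/4$ [15, 18] thus gives $O(n^2/P^{8/9-\varepsilon})$.

For sparse matrices the general bound has remained near $N/P^{2/3}$, which is optimal in the worst case over semirings [7, 14, 19]. Choosing the best classical algorithm for a given pattern is a hypergraph partitioning problem [5]. Further classical lower bounds appear in [2, 10]. Strassen-like algorithms are usually set aside because sums of sparse blocks fill in (see, e.g., [10]). The standard way to use them is to isolate a sufficiently dense part of the problem and multiply it as a dense matrix [1, 12, 21].

We answer the first question for random patterns, where the classical cost is $\min\{G/P,\ N/P^{2/3}\}$ up to logarithmic factors and an additive $O(N/P+1)$. Our main result answers the second. When the pattern is known in advance and has no very long rows or columns, a sparse product can be computed with essentially the communication of a dense product having the same number of entries, for $P\le N^{9/16}$. The pattern may have arbitrarily low density and need not contain any dense part.

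The idea is to store each sparse block as a packed list of values and to add these lists, ignoring the fact that their positions mean different things. Such sums never fill in. We then construct a single bilinear operation on packed lists that contains the patterns of all the block products. Shifting and scaling the lists makes every use of a wrong pattern disappear under interpolation. Any fast algorithm can be run with this operation in place of multiplication.

The savings have a price. The pattern is part of the program, as when many products with one pattern are computed in succession, and we do not charge for distributing it. The algorithm also performs more arithmetic: it saves a factor of about $\rho^{2/9}$ in communication by multiplying the arithmetic by about $\rho$. The exponent $8/9$ corresponds to $\rho=P$. Our results therefore concern communication rather than running time.

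These are the conventions of the supported low-bandwidth model. In that model Gupta, Suomela, and Vahidi [13] recently obtained $O(d^{3/2})$ rounds and asked whether the exponent $3/2$ can be reduced. We show that classical algorithms cannot reduce it. Over any fixed finite field, we improve on all the upper bounds collected in [13] for $d=n^\gamma$ with $8/21<\gamma<1$.

Section 2 contains the model and the lower bound, and Section 3 contains the algorithms. Section 4 draws the consequences for strong scaling and summarizes them in Table 1. Section 5 describes an extension and some open problems.

## 2 Communication Lower Bounds

A *sparse product* is specified by three patterns: the positions $(i,j)$ of the entries of $A$, the positions $(j,k)$ of the entries of $B$, and the positions of the requested entries of $AB$, which we index by $(k,i)$. Requesting every structurally nonzero entry gives the ordinary product.

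The patterns form a tripartite graph whose vertices $i,j,k$ have types $1,2,3$. The task is to compute the coefficient of each formal variable $c_{ki}$ in

$$F=\sum_{\text{triangles }(i,j,k)}a_{ij}\,b_{jk}\,c_{ki}.$$

We write $G$ for the number of triangles. A product has *size* $N$ if its patterns have at most $N$ entries in total. It is *balanced* if, in addition, no row or column of a pattern has more than $\sqrt N$ entries.

There are $P$ processors with unrestricted local memory. Each owns $O(N/P+1)$ input and output entries, in an arbitrary known distribution. A word is an element of a fixed field. An algorithm is a straight-line program using exact additions, subtractions, multiplications, and constants, and it may depend on the patterns. Communication takes place in phases. The *bandwidth cost* is the sum, over phases, of the largest number of words that any processor sends or receives.

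The notation $\tilde O$ hides powers of $\log N$. Constants may depend on the field and on $\varepsilon$, and logarithms are to base 2. We use the Chernoff bound in the following form. If $Y$ is a sum of independent random variables with values in $[0,\mu]$, then

$$\Pr\big[Y\ge 6\,\mathbb EY+\mu y\big]\le 2^{-y}\qquad(y>0).\tag{1}$$

An algorithm is *classical* if, for every triangle, some processor multiplies $a_{ij}$ by $b_{jk}$ and then either owns output $(k,i)$ or sends a partial sum of that output. The triangles handled by one processor thus involve no more entries than the number of words it owns, sends, or receives.

By the Loomis–Whitney inequality [16], any $m$ entries contain at most $m^{3/2}$ triangles. Patterns without dense subgraphs satisfy a stronger inequality. (Greiner and Jacob [11] used the absence of dense subgraphs to bound the cost of sparse-times-dense products.) Call an $n\times n$ pattern *$p$-uniform* if every submatrix with $r$ rows and $s$ columns has at most $6prs+3(r+s)\log n$ entries.

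**Lemma 2.1.** *If all three patterns are $p$-uniform, then any $m$ entries contain at most $12m\log n+(12pm)^{3/2}$ triangles.*

*Proof.* If $12p\ge1$, this follows from the Loomis–Whitney inequality, so assume $12p<1$.

Consider a nonempty subgraph of one pattern in which all degrees exceed some $y\ge12\log n$. If its sides have sizes $r\ge s$, then

$$yr<6prs+6r\log n\le 6prs+yr/2 .$$

Hence both sides have more than $y/(12p)$ vertices. We use this observation twice.

Let $x=12\log n+(12p)^{3/2}\sqrt m$, and suppose that some $m$ entries contain more than $xm$ triangles. Repeatedly delete any entry that lies in at most $x$ remaining triangles. This destroys at most $xm$ triangles. It therefore leaves a nonempty graph $H$ in which every entry lies in more than $x$ triangles.

Let $v$ be a nonisolated vertex of $H$. Its neighbors induce a subgraph of one pattern in which all degrees exceed $x$. By the observation, $v$ has more than $x/(12p)$ neighbors of each of the other two types.

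The entries of $A$ in $H$ consequently form a graph in which all degrees exceed $x/(12p)$. By the observation again, this graph has more than $x/(12p)^2$ rows. It thus has more than $x^2/(12p)^3\ge m$ entries, a contradiction. ∎

A *random product of degree $d$* has three independent $n\times n$ patterns, each containing every position independently with probability $d/n$.

**Theorem 2.2.** *Let $\log^2n\le d\le n$. With probability $1-o(1)$ as $n\to\infty$, a random product of degree $d$ has $\Theta(nd)$ entries, $\Theta(d^3)$ triangles, at most $2d$ entries per row and column, and the following property. For every $P$, in every classical algorithm some processor sends or receives*

$$\Omega\left(\min\left\{\frac{d^3}{P\log n},\ \frac{nd}{P^{2/3}}\right\}\right)-O\left(\frac{nd}{P}+1\right)$$

*words.*

*Proof.* Put $p=d/n$. The statements about entries follow from the usual Chernoff bounds. The number of triangles has mean $d^3$ and variance at most $d^3+3d^5/n$, so Chebyshev's inequality gives $G=\Theta(d^3)$. By (1), a pattern fails to be $p$-uniform with probability at most

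$$\sum_{r,s\ge1}n^{r+s}\,n^{-3(r+s)}=o(1).$$

Some processor handles at least $G/P$ triangles. If they involve $m$ entries, Lemma 2.1 gives $G/P\le12m\log n+(12pm)^{3/2}$. Hence

$$m=\Omega\left(\min\left\{\frac{G}{P\log n},\ \frac1p\Big(\frac GP\Big)^{2/3}\right\}\right).$$

Subtracting the entries that the processor owns completes the proof. ∎

The second term exceeds the bound $(G/P)^{2/3}$ of [4] by the factor $n/d$. Unlike in [2], the assignment of work may depend on the pattern. Both terms are attained up to logarithmic factors and the cost of redistributing the data. The first is attained by dealing out the triangles evenly, and the second by the case $\rho=1$ of Theorem 3.4 below.

## 3 Fast Algorithms for Sparse Matrices

### 3.1 Reduction to Dense Multiplication

We build algorithms from pieces. A *subproduct* is the part of $F$ given by a subset of the triangles. A *$(Q,W)$-scheme* for it is an algorithm for $Q$ processors, with $O(\log N)$ phases and a data distribution of its own choosing, in which each processor owns and communicates at most $W$ words.

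**Lemma 3.1.** *Suppose the triangles are partitioned into subproducts that have $(Q_1,W)$-, $(Q_2,W)$-, … schemes, and $Q=\sum_r Q_r\le N^{O(1)}$. Then $P$ processors can compute the product with bandwidth cost $\tilde O(N/P+\lceil Q/P\rceil W)$.*

*Proof.* Each processor simulates at most $\lceil Q/P\rceil$ virtual processors. For each input entry, arrange the virtual processors that need it in a balanced binary tree below its owner, and pass the entry down the tree. This takes $O(\log N)$ phases and costs at most three words per tree node. Run all the schemes concurrently. Finally, sum the contributions to each output along trees of the same kind. ∎

Partitioning the vertices of each type cuts the patterns into *blocks*. A random partition makes all blocks small.

**Lemma 3.2.** *Let a pattern have at most $N$ entries, with at most $\Delta_1$ in each row and $\Delta_2$ in each column. Assign its rows to $\nu_1$ parts and its columns to $\nu_2$ parts, independently and uniformly, where $\nu_1,\nu_2\le N^{O(1)}$. With probability at least $0.99$, every block has*

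$$\tilde O\left(\frac{N}{\nu_1\nu_2}+\frac{\Delta_1}{\nu_2}+\frac{\Delta_2}{\nu_1}+1\right)$$

*entries.*

*Proof.* Ignore empty rows and columns. We apply (1) with $y$ a large multiple of $\log N$, and take a union bound over $N^{O(1)}$ events.

Assign the columns first. Every column part then has at most $S=O(N/\nu_2+\Delta_2\log N)$ entries, and every row has at most $\mu=O(\Delta_1/\nu_2+\log N)$ entries in each column part. Now assign the rows. Every block receives $O(S/\nu_1+\mu\log N)$ entries. ∎

An *$(R,m)$-decomposition of $\langle q_1,q_2,q_3\rangle$* writes the trilinear form of the dense $q_1\times q_2$ by $q_2\times q_3$ product as a sum of $R$ trilinear forms. Each summand depends on only $m$ linear combinations of the entries of each of the three matrices. For $m=1$ this is a Strassen-like algorithm with $R$ multiplications. The dense form cannot be written using fewer combinations of a matrix than it has entries, so $Rm\ge\max\{q_1q_2,q_2q_3,q_3q_1\}$.

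The next lemma is the main step. Its use of a squared distance as an exponent goes back to Strassen [20] and also appears in the proof that $\omega\le9/4$ [15, 18]. Removing the error terms by interpolation is due to Bini [6]. Here these devices select the correct sparsity pattern.

**Lemma 3.3.** *Fix an $(R,m)$-decomposition of $\langle q_1,q_2,q_3\rangle$. Let $t=O(\log N)$ and $K_e=q_e^t$. A subproduct has an $\big(R^t,\tilde O((2m)^tW)\big)$-scheme in each of the following cases.*

*(a) The vertices of each type $e$ are partitioned into $K_e^2$ parts. The blocks of $A$, $B$, $C$ have at most $W/(K_1K_2)$, $W/(K_2K_3)$, $W/(K_3K_1)$ entries, respectively.*

*(b) The three types are partitioned into $K_1$, $K_2^2$, $K_3^2$ parts. The blocks of $A$, $B$, $C$ have at most $W/K_2$, $W/(K_2K_3)$, $W/K_3$ entries, respectively. For some ordering of the entries within the blocks, the form on a triple of parts does not depend on the part of type 1.*

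*If $m=1$ and the subproduct has $G'$ triangles, each processor performs $\tilde O(G'+2^tW)$ arithmetic operations.*

*Proof.* We first prove (a).

*Packing.* Let $D_e=\{0,\dots,q_e-1\}^t$, viewed as a set of integer vectors. Name the parts of the three types by pairs

$$(I,x)\in D_1^2,\qquad (J,y)\in D_2^2,\qquad (L,z)\in D_3^2 .$$

List the entries of each block in any order, and pad with zeros so that all blocks of one matrix have the same length. Write $A[(I,x),(J,y)]$ for such a list, and similarly for $B$ and $C$. The subproduct is then

$$F'=\sum_{I,J,L,x,y,z}F_{(I,x),(J,y),(L,z)}\Big(A[(I,x),(J,y)],\ B[(J,y),(L,z)],\ C[(L,z),(I,x)]\Big).$$

Each $F_{(I,x),(J,y),(L,z)}$ is a known trilinear form on lists, with one monomial per triangle.

*Shifting.* Let $\eta$ be a nonzero scalar. For each pair $(I,J)$, collect the corresponding lists into one vector $\hat A_{IJ}$, indexed by $x'\in D_1+D_1$ and $y\in D_2$. Do the same for $B$ and $C$, according to the formulas

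$$\begin{aligned}
\hat A_{IJ}[x',y]&=\eta^{\,|I|^2-2I\cdot x'+2J\cdot y}\;A[(I,x'-I),(J,y)],\\
\hat B_{JL}[y',z]&=\eta^{\,|J|^2-2J\cdot y'+2L\cdot z}\;B[(J,y'-J),(L,z)],\\
\hat C_{LI}[z',x]&=\eta^{\,|L|^2-2L\cdot z'+2I\cdot x}\;C[(L,z'-L),(I,x)].
\end{aligned}$$

A list whose label is out of range is zero. Since $|D_e+D_e|\le2^tK_e$, each of these vectors has at most $2^tW$ words.

Define one trilinear form on such vectors by

$$X(U,V,Z)=\sum_{I',J',L',x,y,z}\eta^{\,|I'|^2+|J'|^2+|L'|^2}\,F_{(I',x),(J',y),(L',z)}\Big(U[x+I',y],\ V[y+J',z],\ Z[z+L',x]\Big),$$

and consider

$$\Phi(\eta)=\sum_{I,J,L}X\big(\hat A_{IJ},\hat B_{JL},\hat C_{LI}\big).\tag{2}$$

In a term of (2), the part of the exponent of $\eta$ that involves labels of type 1 is

$$|I'|^2+\big(|I|^2-2I\cdot(x+I')\big)+2I\cdot x=|I-I'|^2 .$$

The three contributions come from $X$, $\hat A_{IJ}$, and $\hat C_{LI}$. The other two types behave in the same way, so the full exponent is

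$$|I-I'|^2+|J-J'|^2+|L-L'|^2 .$$

Thus $\Phi$ is a polynomial in $\eta$ of degree $O(t)$. Its constant term consists of the terms with $(I',J',L')=(I,J,L)$. In those terms the shifts cancel and each form is applied to its own three blocks, so $\Phi(0)=F'$.

We can therefore recover $F'$ by interpolation from $O(t+1)$ nonzero values of $\eta$. If the field is too small, we use an extension of degree $O(\log(t+2))$, whose overhead is absorbed by $\tilde O$.

*Multiplying.* Expression (2) is the form of a dense $\langle K_1,K_2,K_3\rangle$ product, with $X$ in place of the product of three scalars. The $t$-th tensor power of the given decomposition is an $(R^t,m^t)$-decomposition of this dense form. It is an identity between coefficients, so it remains valid for any trilinear $X$.

Assign one summand to each of $R^t$ processors. A processor receives $m^t$ linear combinations of the vectors $\hat A_{IJ}$ and $m^t$ combinations of the vectors $\hat B_{JL}$. From these it locally computes the coefficients of its $m^t$ combinations of the $\hat C_{LI}$.

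The combinations of the $\hat A_{IJ}$ are given by the $t$-th Kronecker power of a fixed $Rm\times q_1q_2$ matrix. Apply one Kronecker factor per phase. Every phase has at most $(Rm)^t$ vectors, and every word depends on, and contributes to, $O(1)$ words of the adjacent phases. Spreading the words evenly costs $O((2m)^tW)$ per processor per phase.

The same procedure handles $B$. Its transpose produces the coefficients of the $\hat C_{LI}$, and hence of the variables $c_{ki}$. We run all values of $\eta$ together and interpolate locally at the end. Since $X$ has one monomial per triangle, the arithmetic count follows.

For (b), the parts of type 1 are named by $I$ alone. Delete $x$, $x'$, $I'$, and all exponent terms involving labels of type 1, from the definitions above. The form $X$ is still well defined, because the forms on triples of parts do not depend on $I$. The exponent in (2) becomes $|J-J'|^2+|L-L'|^2$, and the vectors still have at most $2^tW$ words. The rest of the proof is unchanged. ∎

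The construction treats the three matrices symmetrically, so (b) also holds with the types rotated.

### 3.2 Balanced Patterns

Let $\omega$ be the exponent of matrix multiplication over the field. For every $\varepsilon>0$ and all large $q$, there is an $(R,1)$-decomposition of $\langle q,q,q\rangle$ with $R\le q^{\omega+\varepsilon}$. We have $\omega\le9/4$; see [18] for the complex numbers and [15] for arbitrary fields.

**Theorem 3.4.** *Fix $\varepsilon>0$ and $\omega_0\in[\omega,3]$. Let $P\le N^{3/2}$ and*

$$1\le\rho\le\min\left\{P,\ (N^{3/2}/P)^{\omega_0/(6-\omega_0)}\right\}.$$

*Every balanced product of size $N$ with known patterns can be computed with bandwidth cost*

$$W=\tilde O\left(\frac{N}{P^{2/3}\,\rho^{\,2/\omega_0-2/3-\varepsilon}}\right)$$

*and $\tilde O(\rho^{1+\varepsilon}G+PW)$ arithmetic operations in total. In particular, taking $\omega_0=9/4$ and the largest $\rho$ gives*

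$$W=\tilde O\left(P^{\varepsilon}\left(\frac{N}{P^{8/9}}+\Big(\frac{N^{3/2}}{P}\Big)^{8/15}\right)\right),$$

*where the first term dominates for $P\le N^{9/16}$.*

*Proof.* Choose $q$ so that $2\le q^\varepsilon$ and $\langle q,q,q\rangle$ has an $(R,1)$-decomposition with $R\le q^{\omega_0+\varepsilon}$. Let $K=q^t$ be the largest power of $q$ with $K^{\omega_0}\le\rho$. Set

$$h=\lceil(P/\rho)^{1/3}\rceil,\qquad \nu=hK^2 .$$

The upper bound on $\rho$ gives $\nu^3=O(P\rho^{(6-\omega_0)/\omega_0})=O(N^{3/2})$, so $\nu=O(\sqrt N)$. Since the product is balanced, Lemma 3.2 provides partitions of the three types into $\nu$ parts each for which all blocks have $\tilde O(N/\nu^2)$ entries.

Divide the parts of each type into $h$ groups of $K^2$ parts. The triples of groups define $h^3=O(P/\rho)$ subproducts. By Lemma 3.3(a), each has a scheme with at most $K^{\omega_0+\varepsilon}$ processors and

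$$\tilde O\big(2^tK^2N/\nu^2\big)=\tilde O\big(K^\varepsilon N/(hK)^2\big)$$

words per processor. These schemes use $O(PK^\varepsilon)$ processors altogether. Lemma 3.1 gives bandwidth cost $\tilde O(N/P+K^{2\varepsilon}N/(hK)^2)$.

The stated bound follows because $K^{2\varepsilon}\le\rho^\varepsilon$ and

$$(hK)^2=\Theta\big(P^{2/3}\rho^{\,2/\omega_0-2/3}\big)=O(P).$$

The arithmetic count follows by summing that of Lemma 3.3 over the subproducts. For the last assertion, substitute $\rho=\min\{P,(N^{3/2}/P)^{3/5}\}$ into $N/(P^{2/3}\rho^{2/9})$. ∎

### 3.3 Arbitrary Patterns

When a few vertices carry many of the entries, they cannot be divided into enough parts for Lemma 3.3(a). We handle them by separating vertices according to degree, in the manner of Alon, Yuster, and Zwick [1]. We also use Coppersmith's theorem [9]: for every $\varepsilon>0$, an $r\times r$ matrix can be multiplied by an $r\times\lfloor r^{0.294}\rfloor$ matrix with $O(r^{2+\varepsilon})$ bilinear multiplications.

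**Theorem 3.5.** *Fix $\varepsilon>0$ and let $P\le N^{6/13}$. Every sparse product of size $N$ with known patterns can be computed with bandwidth cost $\tilde O(N/P^{13/18-\varepsilon})$.*

*Proof.* Choose $q$ so large that $2\le q^\varepsilon$ and the following decompositions with $m=1$ exist:

- one of $\langle q^{16},q^{16},q^{16}\rangle$ with at most $q^{36+\varepsilon}$ summands, using $\omega\le9/4$;
- one of $\langle q^3,q^{13},q^{13}\rangle$ with at most $q^{26+\varepsilon}$ summands, using $3/13<0.294$.

Let $s=q^t$ be the largest power of $q$ with $s^{36}\le P$, and put $W=N/s^{26}$. The hypothesis on $P$ gives $N\ge s^{78}$, so $W\ge s^{52}$. We will partition the triangles into subproducts whose schemes use $O(s^{36+\varepsilon})$ processors in total and $\tilde O(s^\varepsilon W)$ words per processor. Since $s=\Theta(P^{1/36})$, the theorem then follows from Lemma 3.1.

Call a vertex *light* if its degree is at most $N/s^{26}$, *heavy* if its degree exceeds $N/s^{16}$, and *intermediate* otherwise. Each type has fewer than $s^{26}$ vertices that are not light, and fewer than $s^{16}$ heavy vertices. These classes divide the triangles into 27 subproducts. After rotating the types, each falls under one of three cases.

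*Case 1: $i$ and $j$ are not light.* The relevant part of $A$ has at most $s^{52}\le W$ entries, and each $k$ meets at most $2s^{26}\le2W$ relevant entries. Divide the vertices $k$ into $O(N/W)=O(s^{26})$ groups that meet $O(W)$ entries each. One processor per group receives these entries and the whole relevant part of $A$, and handles its triangles directly.

*Case 2: $j$ and $k$ are light, and $i$ is not heavy.* Partition the three types into $s^{16}$, $s^{26}$, and $s^{26}$ parts. By Lemma 3.2, we may assume that the blocks of $A$ and $C$ have $\tilde O(N/s^{42})$ entries and the blocks of $B$ have $\tilde O(N/s^{52})$ entries.

Divide the parts of type 1 into $s^{10}$ groups of $s^6$ parts. To each group apply Lemma 3.3(a) with $(K_1,K_2,K_3)=(s^3,s^{13},s^{13})$. This uses at most $s^{10}\cdot s^{26+\varepsilon}$ processors, with $\tilde O(s^\varepsilon W)$ words each.

*Case 3: $j$ and $k$ are light, and $i$ is heavy.* First consider the triangles in which $j$ or $k$ has fewer than $s^{10}$ heavy neighbors of type 1. Each entry of $B$ lies in fewer than $s^{10}$ such triangles, so there are at most $Ns^{10}=s^{36}W$ of them. They can be handled directly by $s^{36}$ processors with $O(W)$ words each.

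The remaining triangles involve at most $N/s^{10}$ vertices $j$ and at most $N/s^{10}$ vertices $k$. Pad the set of vertices $i$ to size $s^{16}$. On these vertices, make $A$ dense by inserting zeros, and make $C$ dense by requesting extra outputs that will be discarded. Leave $B$ sparse.

Put each $i$ in its own part, and partition each of the other two types randomly into $s^{32}$ parts. By (1) and Lemma 3.2, we may assume that these parts have $\tilde O(N/s^{42})$ vertices and that the blocks of $B$ have $\tilde O(N/s^{58})$ entries. Thus the blocks of $A$ and $C$ have $\tilde O(W/s^{16})$ entries, and those of $B$ have $\tilde O(W/s^{32})$.

Because $A$ and $C$ are dense, the form on a triple of parts is determined by the pattern of $B$ and does not depend on $i$. Lemma 3.3(b) applies with $K_1=K_2=K_3=s^{16}$. It uses at most $s^{36+\varepsilon}$ processors, with $\tilde O(s^\varepsilon W)$ words each. ∎

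## 4 Limits of Strong Scaling

Communication scales perfectly when the total traffic, $P$ times the bandwidth cost, stays constant as $P$ grows. For balanced products and $P\le N^{9/16}$, the worst-case classical traffic grows as $P^{1/3}$, while that of Theorem 3.4 grows as $P^{1/9+\varepsilon}$. Table 1 compares the bounds.

| Patterns and range | Classical algorithms | This paper |
|---|---|---|
| Balanced, $P\le N^{9/16}$ | $N/P^{2/3}$ | $N/P^{8/9}$ |
| Balanced, $N^{9/16}\le P\le N^{3/2}$ | $(N^{3/2}/P)^{2/3}$ | $(N^{3/2}/P)^{8/15}$ |
| Arbitrary, $P\le N^{6/13}$ | $N/P^{2/3}$ | $N/P^{13/18}$ |
| At most $d$ entries per row and column, $P=n$ | $\min\{d^{3/2},\,dn^{1/3}\}$ | $dn^{1/9}+d^{4/5}n^{4/15}$ |

**Table 1.** Worst-case bandwidth costs for known patterns, omitting logarithmic factors and factors $P^\varepsilon$. The last column requires a field and uses redundant arithmetic.

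The gain is not confined to the worst case. On typical patterns it holds against the best classical algorithm tailored to the pattern.

**Corollary 4.1.** *Fix $\varepsilon>0$ and $\gamma\in(1/2,1)$, and let $d=n^\gamma$. With probability $1-o(1)$, a random product of degree $d$ has the following property for all $P\le\min\{(d^2/n)^3,(nd)^{9/16}\}$. Every classical algorithm has bandwidth cost*

$$\Omega\left(\frac{nd}{P^{2/3}\log n}\right)-O\left(\frac{nd}{P}\right),$$

*while bandwidth cost $\tilde O(nd/P^{8/9-\varepsilon})$ is attainable.*

*Proof.* In this range $d^3/P\ge nd/P^{2/3}$, so Theorem 2.2 gives the lower bound. With probability $1-o(1)$ the product is balanced of size $N=4nd$, so Theorem 3.4 gives the upper bound. ∎

Treating these matrices as dense would cost a factor of about $n/d$ more.

The exponent $8/9$ reflects what is currently known about dense matrices. The next theorem shows that balanced sparse products share the true dense limit. It holds for all algorithms in our model, whether or not they are recursive.

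**Theorem 4.2.** *For $0<\beta\le1$, the following are equivalent.*

1. *For every $\varepsilon>0$ there is $\delta>0$ such that dense $n\times n$ products can be computed with bandwidth cost $\tilde O(n^2/P^{\beta-\varepsilon})$ for all $P\le n^\delta$.*
2. *For every $\varepsilon>0$ there is $\delta>0$ such that all balanced products of size $N$ with known patterns can be computed with bandwidth cost $\tilde O(N/P^{\beta-\varepsilon})$ for all $P\le N^\delta$.*

*Proof.* A dense product is balanced of size $3n^2$, so statement 2 implies statement 1.

Assume statement 1 and let $0<\varepsilon<\beta$. Apply it with $\varepsilon/3$, a large dimension $q$, and $R=\lfloor q^\delta\rfloor$ processors, where we may take $\delta\le1$. For large $q$ we have $2\le R^{\varepsilon/2}$, and each processor owns and communicates at most $m$ words in total, for some $m\le q^2/R^{\beta-\varepsilon/2}$.

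We claim that this algorithm yields an $(R,m)$-decomposition of $\langle q,q,q\rangle$. Call a word *incoming* at a processor if it is an initial entry or is received there, and *outgoing* if it is sent or is an output. Every word $v$ is a polynomial in the entries of $A$ and $B$. Let $\lambda_v$, $\mu_v$, and $\theta_v$ be its components of bidegree $(1,0)$, $(0,1)$, and $(1,1)$.

An outgoing word $v$ is a polynomial in the earlier incoming words $u$ of its processor. Hence

$$\theta_v=\sum_u g_{vu}\,\theta_u+\theta'_v ,$$

where the $g_{vu}$ are constants and $\theta'_v$ is a bilinear form in that processor's $\lambda_u$ and $\mu_u$. Initial entries have $\theta_u=0$. By induction along the computation, every output is therefore a linear combination of the forms $\theta'_v$.

The dense trilinear form thus equals $\sum_v\theta'_v\,\ell_v$, where each $\ell_v$ is linear in the variables $c_{ki}$. Group these terms by processor. Each of the $R$ groups depends on at most $m$ linear forms in each matrix, which proves the claim.

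Now consider a balanced product of size $N$. Let $t$ be largest with $R^t\le P$, and put $K=q^t$. If $P$ is at most a sufficiently small power of $N$, then $K^4\le N$. Lemma 3.2 then gives partitions into $K^2$ parts whose blocks have $\tilde O(N/K^4)$ entries. By Lemmas 3.3(a) and 3.1, the bandwidth cost is

$$\tilde O\left(\frac NP+N\Big(\frac{2m}{q^2}\Big)^t\right)=\tilde O\left(\frac{N}{P^{\beta-\varepsilon}}\right).\qquad∎$$

Finally, consider the supported low-bandwidth model [12, 13]. There are $P=n$ processors and three known $n\times n$ patterns with at most $d\le n$ entries per row and column. Each processor owns $O(d)$ entries, and can send one word and receive one word per round. The previous best bound over fields is $O(\min\{d^{3/2},\,dn^{1/3},\,n^{10/9+\varepsilon}\})$ rounds [13]. The first two terms come from classical algorithms.

**Corollary 4.3.** *In the supported low-bandwidth model:*

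*(a) For all sufficiently large $d$ and all $n\ge d$, classical algorithms need $\Omega(\min\{d^{3/2},dn^{1/3}\}/\log d)$ rounds in the worst case.*

*(b) Over any fixed finite field, $O\big(n^\varepsilon(dn^{1/9}+d^{4/5}n^{4/15})\big)$ rounds suffice, for every $\varepsilon>0$.*

*Proof.* (a) Let $n_0=\min\{n,\lceil d^{3/2}\rceil\}$ and $p=d/(2n_0)$. The proof of Theorem 2.2 provides three $p$-uniform $n_0\times n_0$ patterns with $\Theta(d^3)$ triangles and at most $d$ entries per row and column. Take $\lfloor n/n_0\rfloor$ disjoint copies.

The bound $12m\log n_0+(12pm)^{3/2}$ of Lemma 2.1 is superadditive in $m$, so it also holds for the disjoint union. Some processor handles $\Omega(d^3/n_0)$ triangles, and these involve

$$\Omega\left(\min\left\{\frac{d^3}{n_0\log n_0},\ dn_0^{1/3}\right\}\right)=\Omega\left(\frac{\min\{d^{3/2},dn^{1/3}\}}{\log d}\right)$$

entries. The $O(d)$ entries it owns are negligible in comparison.

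(b) The product is balanced of size $3nd$, so Theorem 3.4 applies with $P=n$. A phase in which every processor sends and receives at most $W$ words can be scheduled in $W$ rounds, by edge-coloring the bipartite multigraph of its messages. ∎

For $d=n^\gamma$, the bound in (b) is polynomially smaller than all three previous bounds when $8/21<\gamma<1$. At $d=n^{2/3}$, for example, the number of rounds drops from $n$ to $n^{4/5+\varepsilon}$.

## 5 Extensions and Open Problems

Lemma 3.3(a) allows arbitrary trilinear forms on the blocks. Theorem 3.4 therefore holds without change when each triangle carries its own known coefficient $w_{ijk}$. This covers the bilinear instances, with balanced patterns, of the general three-loop computation considered in [4]. It does not contradict the lower bound there, which assumes that each loop iteration is evaluated on its own operands.

Our algorithms depend on knowing the patterns. We do not know whether a polynomial improvement on $N/P^{2/3}$ is possible at all densities when the patterns are part of the distributed input. We also do not know whether it is possible with nearly $G$ arithmetic operations, and we have not studied numerical stability. The method uses subtraction, so it does not apply to the min-plus products that arise in shortest-path computations.

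Two quantitative gaps remain. The first is between the exponents $13/18$ and $8/9$: it is open whether long rows and columns make a sparse product harder than a dense one. The second concerns the question of [13], which Corollary 4.3 answers only in part. Over fields, it remains open whether $d^{3/2}$ can be improved for all patterns when $d\le n^{8/21}$.
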